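# Uniform Super-Convergence of MMD Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a maximum mean discrepancy (MMD) is a popular way to construct equal-weight cubature nodes. Chen, Karvonen, Kanagawa, Briol and Oates showed that, at stationary points, the error for each fixed integrand in the reproducing kernel Hilbert space is of smaller order than the MMD. For deterministic nodes this *super-convergence* has no rate that is valid for all integrands. We ask whether it acquires one, in mean square, when the descent starts from an i.i.d. sample. We first prove a dimension-free error bound of order $n^{-2/3}$ for general smooth kernels and targets satisfying a Poincaré inequality. Our main result concerns the Matérn kernel of Sobolev order $s>d/2+2$ and the uniform distribution on the torus, with $d\ge3$. There, plain descent stopped early has root-mean-square error $n^{-1/2-s/d}$, up to logarithms, uniformly over the unit ball. This exponent is optimal among randomised rules, and improves by $1/2$ on that of the smallest possible MMD.

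## 1. Introduction

We consider the approximation of $\int f\,\mathrm d\mu$ by the average of $f$ over $n$ nodes. If $f$ belongs to the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a kernel $k$, the error is at most $\|f\|_{\mathcal H}$ times the MMD between $\mu$ and the empirical measure of the nodes. This suggests moving the nodes by *MMD descent* [1]:
$$
x_i^{t+1}=x_i^t-\gamma\nabla w_t(x_i^t),\qquad w_t=\int k(x,\cdot)\,\mathrm d(\mu_t-\mu)(x),\qquad \mu_t=\frac1n\sum_{i=1}^n\delta_{x_i^t}. \tag{1}
$$
Here $\gamma>0$ is a step size and $\|w_t\|_{\mathcal H}=\mathrm{MMD}(\mu,\mu_t)$.

Chen et al. [5] studied fixed points of (1) whose MMD tends to zero, which they call *stationary MMD points*. They proved that the error for a fixed integrand is then $o(\mathrm{MMD})$. They also observed numerically that integration becomes accurate well before stationarity is reached.

No rate can be attached to this $o(\cdot)$ for all $f\in\mathcal H$. Indeed, for any deterministic point sets and any $\varepsilon_n\to0$, the error functional divided by $\varepsilon_n\mathrm{MMD}$ has norm $1/\varepsilon_n$. By the uniform boundedness principle, these ratios are unbounded for some $f$.

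However, (1) is a randomised algorithm when its initial nodes are independent draws from $\mu$, as we assume throughout. Its accuracy can then be measured by
$$
R_T(\mathcal H)=\sup_{\|f\|_{\mathcal H}\le1}\big(\mathbb E|\mathrm{err}_T(f)|^2\big)^{1/2},\qquad \mathrm{err}_T(f)=\int f\,\mathrm d(\mu_T-\mu).
$$
The supremum is outside the expectation, so the obstruction above disappears. This leads to our question:

*Does MMD descent super-converge uniformly over the RKHS ball in mean square, and how large is the gain?*

**Our Contributions:** Our first result (Theorem 3.1) shows that $T$ steps of (1) act like an explicit control variate, up to an error of order $T/n$. Under a Poincaré inequality this gives $R_T(\mathcal H)=O(n^{-2/3})$ after $n^{1/3}$ steps, with explicit constants that do not involve the dimension.

Our second and main result (Theorem 4.2 and Corollary 4.3) determines the exponent of the gain in a model setting. For the Matérn kernel with $\mathcal H=H^s(\mathbb T^d)$ and uniform $\mu$, there is an explicit number of steps $T_n$ such that
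$$
R_{T_n}(\mathcal H)\le n^{-1/2-s/d}(\log n)^{O(1)}.
$$
Every set of $n$ points has MMD at least of order $n^{-s/d}$, so the gain is a factor $n^{-1/2}$ up to logarithms. By a lower bound of Bakhvalov [2], no randomised rule has a better exponent. The same nodes attain the optimal exponent on $H^r$ for every $r$ between $d/(d-2)$ and $2s-2$.

Neither result uses noise injection or an assumption on the trajectory. Stationarity alone does not produce such a gain, even for unbiased random nodes with MMD of optimal order (Remark 4.4).

## 2. Related Work

We focus on mean-square guarantees and on equal weights.

**MMD Minimisation:** The integration rates in [5] are $o_P(n^{-1/2})$, or $o(n^{-1})$ after initialisation by kernel thinning, both up to logarithms. They hold for each fixed integrand and assume a gradient-dominance inequality along the trajectory. Kernel thinning itself has a dimension-free single-function guarantee of order $\sqrt{\log n}/n$ [11]. This is stronger than our general bound and weaker than our Sobolev bound, whose exponent exceeds $1$.

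**Gradient Flows:** Chizat et al. [7] prove sharp local rates for the population flow with Sobolev kernels on the torus. The linearisation that we use appears in their work, but their initial measure must have a Sobolev density. For shallow networks, Chen, Rotskoff, Bruna and Vanden-Eijnden [6] show that training can suppress the central limit fluctuations of the initial sample. They let $n\to\infty$ before $T\to\infty$. Theorem 3.1 is a finite-sample counterpart of that effect.

**Repulsive Point Processes:** The closest result is that of Hawat et al. [14, Theorem 3.5 and Remark 3.8]. In dimension $d\ge3$, they apply one step of Coulomb repulsion to a Poisson sample and obtain variance $O(n^{-1-1/(d-1)+\varepsilon})$ for compactly supported $C^2$ integrands. They note that this misses Bakhvalov's rate. The determinantal processes of Bardenet and Hardy [3] give variance of order $n^{-1-1/d}$. Iterated gradient descent is used in practice to generate hyperuniform patterns [16, Section 6.3], and Theorem 4.2 gives a rigorous bound for one such scheme.

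**Optimal Randomised Rules:** Optimal mean-square rates are known for constructions designed to achieve them. Examples include control variates [2], higher-order stratification [8], randomised Frolov rules [15] and, for mixed smoothness, scrambled nets [9].

Thus the optimal rate is classical. To our knowledge, it is new that unmodified MMD descent attains it.

## 3. Numerical Integration with General Kernels and Targets

This section proves our general bound.

**Set-Up and Notation:** Let $\mu$ be a Borel probability measure on $\mathbb R^d$. We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ for a scalar or Hilbert-space-valued random variable $X$.

**Assumption 1** (Kernel regularity). There is $\kappa>0$ such that every $g\in\mathcal H$ is $C^2$ and, for all $x$,
$$|g(x)|\le\|g\|_{\mathcal H},\qquad |\nabla g(x)|\le\sqrt\kappa\,\|g\|_{\mathcal H},\qquad \|\nabla^2g(x)\|_{\mathrm{op}}\le\kappa\|g\|_{\mathcal H}.$$

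This holds if $k(x,y)=\mathbb E\cos(\xi\cdot(x-y))$ with $\mathbb E(u\cdot\xi)^4\le\kappa^2$ for all unit vectors $u$. Examples are inverse multiquadric kernels, Matérn kernels of smoothness above $2$, and the Gaussian kernel of unit bandwidth, for which $\kappa=\sqrt3$ in every dimension.

**Assumption 2** (Poincaré inequality). There is $C_P<\infty$ such that $\mathrm{Var}_\mu(g)\le C_P\int|\nabla g|^2\,\mathrm d\mu$ for all $g\in\mathcal H$.

This plays the role of the connected-support assumption in [5]. It holds for log-concave distributions and for finite mixtures of non-degenerate Gaussians.

Define operators on $\mathcal H$ by $\langle g,S_xg'\rangle=\nabla g(x)\cdot\nabla g'(x)$ and $S=\int S_x\,\mathrm d\mu(x)$. Both lie between $0$ and $\kappa I$. Put $P=I-\gamma S$.

**Theorem 3.1** (Descent as a control variate). *Suppose Assumption 1 holds and $\gamma\kappa\le1/3$. For all $n,T\ge1$ and $f\in\mathcal H$,*
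$$
\big\|\mathrm{err}_T(f)-\mathrm{err}_0(P^Tf)\big\|_2\le\frac{18\kappa\gamma T}{n}\|f\|_{\mathcal H}. \tag{2}
$$
*If Assumption 2 also holds, then*
$$
R_T(\mathcal H)\le\sqrt{\frac{C_P}{2e\gamma Tn}}+\frac{18\kappa\gamma T}{n}.
$$
*In particular, $\gamma=1/(3\kappa)$ and $T=\lceil n^{1/3}\rceil$ give $R_T(\mathcal H)\le(12+\sqrt{\kappa C_P})\,n^{-2/3}$.*

*Proof.* Take $\|f\|_{\mathcal H}=1$, and give $(\mathbb R^d)^n$ the inner product $n^{-1}\sum_i u_i\cdot u_i'$. Let $D_tg=(\nabla g(x_i^t))_{i}$. Define $\bar D_t$ in the same way, with $\nabla g$ averaged over the segment from $x_i^t$ to $x_i^{t+1}$. Both operators have norm at most $\sqrt\kappa$, and
$$
w_{t+1}=w_t-\gamma\bar D_t^*D_tw_t,\qquad \|\bar D_t-D_t\|\le\tfrac12\kappa\gamma\|D_tw_t\|.
$$
Since $\|w_t\|\le2$, expanding the square gives
$$\|w_{t+1}\|^2\le\|w_t\|^2-\gamma(2-3\gamma\kappa)\|D_tw_t\|^2.$$
Hence $\|w_t\|\le\|w_0\|$ and $\gamma\sum_t\|D_tw_t\|^2\le\|w_0\|^2$. The root-mean-square displacement of the nodes up to time $T$ is therefore at most
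$$\gamma\sum_{t<T}\|D_tw_t\|\le\Delta:=\sqrt{\gamma T}\,\|w_0\|.$$
It follows that $\|D_t-D_0\|$ and $\|\bar D_t-D_0\|$ are at most $\kappa\Delta$ for $t<T$.

Let $\hat S=D_0^*D_0$, $\hat P=I-\gamma\hat S$ and $g_t=\hat P^{T-1-t}f$. The spectral theorem gives $\|g_t\|\le1$ and $\gamma\sum_{t<T}\|D_0g_t\|^2\le1$. Telescoping,
$$
\langle f,w_T-\hat P^Tw_0\rangle=-\gamma\sum_{t<T}\Big(\big\langle(\bar D_t-D_0)g_t,D_tw_t\big\rangle+\big\langle D_0g_t,(D_t-D_0)w_t\big\rangle\Big).
$$
By Cauchy–Schwarz, this has modulus at most $2\kappa\gamma T\|w_0\|^2$. A second telescoping gives
$$\|(\hat P^T-P^T)w_0\|\le\gamma\sum_{t<T}\|(\hat S-S)P^tw_0\|.$$

Write $\bar k_i=k(x_i^0,\cdot)-\int k(x,\cdot)\,\mathrm d\mu(x)$. Then
$$
\|w_0\|^2=\frac1{n^2}\sum_{i,j}\langle\bar k_i,\bar k_j\rangle,\qquad(\hat S-S)P^tw_0=\frac1{n^2}\sum_{i,j}(S_{x_i^0}-S)P^t\bar k_j,
$$
with summands bounded by $4$ and $2\kappa$ respectively. In the second moment of either sum, a term vanishes if some index occurs exactly once. At most $3n^2$ terms remain. The two sums therefore have $\|\cdot\|_2$-norms at most $4\sqrt3/n$ and $2\sqrt3\kappa/n$. This proves (2), because $10\sqrt3<18$.

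Finally, Assumption 2 gives
$$
n\|\mathrm{err}_0(P^Tf)\|_2^2=\mathrm{Var}_\mu(P^Tf)\le C_P\langle f,SP^{2T}f\rangle\le C_P\sup_{\lambda\ge0}\lambda e^{-2\gamma T\lambda}=\frac{C_P}{2e\gamma T}.\qquad\square
$$

**Remark 3.2** (A polynomial gain). Suppose also that $\mathcal H$ is norm-equivalent to $H^s(\mathbb R^d)$ and that $\mu$ has a density bounded below on some ball. The argument of Proposition 4.1 shows that every point set has MMD at least $cn^{-s/d}$. Theorem 3.1 thus gives uniform super-convergence at a polynomial rate whenever $s<2d/3$. An example is the Matérn-$\frac52$ kernel with $d\ge16$.

## 4. Attaining the Optimal Randomised Rate

The remainder in (2) reaches the Monte Carlo level after about $\sqrt n$ steps. In this section we follow the descent for much longer, in the following setting.

**Assumption 3** (Periodic Matérn model). The target $\mu$ is uniform on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge3$, the step size $\gamma\in(0,1]$ is fixed, and
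$$
k(x,y)=K(x-y),\qquad K(x)=\sum_{m\in\mathbb Z^d}(1+|m|^2)^{-s}e^{im\cdot x},\qquad s>d/2+2.
$$

The condition on $s$ says that $K$ has four continuous derivatives, which is the regularity required in [5, Assumption 4]. Write $\hat\sigma(m)=\int e^{-im\cdot x}\,\mathrm d\sigma(x)$ and $\|f\|_{H^r}^2=\sum_m(1+|m|^2)^r|\hat f(m)|^2$, so that $\mathcal H=H^s$. We first recall the two classical benchmarks [2, 17].

**Proposition 4.1** (Lower bounds). *Every set of $n$ points has MMD at least $cn^{-s/d}$. For $r\ge0$, every cubature rule with $n$ random nodes has root-mean-square error at least $cn^{-1/2-r/d}$ for some $f$ in the unit ball of $H^r$. Here $c>0$ does not depend on $n$.*

*Proof.* Divide the torus into $N^d\ge2n$ equal cubes, with $N\asymp n^{1/d}$. In each cube place a rescaled copy $\psi_j$ of a fixed non-negative bump of height one. If $|\epsilon_j|\le1$, then $\|\sum_j\epsilon_j\psi_j\|_{H^r}\le CN^r$, directly for integer $r$ and by interpolation otherwise.

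At least $n$ of the bumps vanish at every node. Their sum has integration error bounded below by a constant, which gives the first claim. For the second, take independent random signs $\epsilon_j$. Conditionally on the nodes and the observed values, the integral has variance at least $cnN^{-2d}\asymp1/n$. $\square$

Set
$$
\alpha=2s-2,\qquad r_0=\frac d{d-2},\qquad T_n=\Big\lfloor\Big(\frac{n^{1/d}}{\log^3n}\Big)^{\alpha}\Big\rfloor,
$$
and note that $r_0<s<\alpha$. Our main theorem bounds each Fourier coefficient of the empirical measure separately.

**Theorem 4.2** (Fourier coefficients along the descent). *Under Assumption 3 there is $C=C(d,s,\gamma)$ such that, for $n\ge3$, $1\le T\le T_n$ and $m\in\mathbb Z^d\setminus\{0\}$,*
$$
\|\hat\mu_T(m)\|_2\le\frac{C\log^2n}{\sqrt n}\,\min\big\{(\ell|m|)^{\alpha},\,(\ell|m|)^{r_0}\big\},\qquad\text{where }\ell=(1+T)^{-1/\alpha}.
$$

The proof is in the appendix. We apply the Efron–Stein inequality, so we must understand the effect of inserting one particle at a point $y$. Up to a logarithm, the insertion displaces a particle at $x$ by at most $n^{-1}|x-y|^{1-d}$. This decay is slow, and summing the absolute effects on $\hat\mu_T(m)$ loses a factor $|m|$.

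Two observations recover the loss. First, distant particles move almost rigidly: the gradient of the displacement decays like $|x-y|^{-d}$. Second, the effect of an almost rigid motion on $\hat\mu_T(m)$ can be expressed through neighbouring Fourier coefficients. The quantity to be estimated then reappears on the right-hand side with a small coefficient and can be absorbed.

The strategy of combining a variance inequality with sensitivity bounds and absorption comes from stochastic homogenisation [13]. Sensitivity to individual initial particles was used for mean-field dynamics in [10].

**Corollary 4.3** (Optimal uniform super-convergence). *In the setting of Theorem 4.2 the rule is unbiased, and for every $r\in[r_0,\alpha]$,*
$$
R_T(H^r)\le C(\log n)^2\,n^{-1/2}\,(1+T)^{-r/\alpha}.
$$
*In particular, whenever $T_n\ge1$,*
$$
c\,n^{-1/2-r/d}\le R_{T_n}(H^r)\le C(\log n)^{2+3r}\,n^{-1/2-r/d},
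$$
*and*
$$
R_{T_n}(\mathcal H)\le\frac{C(\log n)^{2+3s}}{\sqrt n}\,\min_{z_1,\dots,z_n}\mathrm{MMD}\Big(\mu,\frac1n\sum_i\delta_{z_i}\Big).
$$

*Proof.* The descent commutes with translations, so the joint law of the nodes is translation invariant. Each node is therefore uniform, and the coefficients $\hat\mu_T(m)$ are orthogonal in mean square. Hence
$$\|\mathrm{err}_T(f)\|_2^2=\sum_{m\ne0}|\hat f(m)|^2\,\|\hat\mu_T(m)\|_2^2$$
for trigonometric polynomials, and by density for all $f\in L^2(\mu)$. Now use $\min\{u^\alpha,u^{r_0}\}\le u^r$ and Proposition 4.1. $\square$

**Remark 4.4** (Stationarity is not sufficient). Let $n=N^d$, and shift the grid $(2\pi/N)\mathbb Z^d$ by a uniform random vector. The resulting rule is unbiased. It is stationary because $\nabla K$ is odd, and its squared MMD is $\sum_{m\in N\mathbb Z^d\setminus\{0\}}(1+|m|^2)^{-s}\asymp n^{-2s/d}$. Yet $f(x)=\cos(Nx_1)$ has root-mean-square error $(1+N^2)^{-s/2}\|f\|_{\mathcal H}$. These stationary MMD points therefore have no uniform super-convergence.

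**Remark 4.5** (Comparison with repelled points). For $d\ge4$ we may take $r=2$. The variance is then $n^{-1-4/d}$ up to logarithms, which is the benchmark identified but not reached in [14, Remark 3.8]. The price is $T_n$ steps of quadratic cost in place of one.

## 5. Discussion

MMD descent removes the low-frequency error of a random sample without concentrating the remaining error on a few frequencies. The MMD sums over all frequencies and does not reward this second property, but the mean-square error for a fixed integrand does. In the periodic Matérn model it is worth a factor $\sqrt n$, up to logarithms.

The sharp result is limited to uniform targets and $d\ge3$, and its logarithmic factors make it an asymptotic statement. For non-uniform targets the rule can be biased, and we have proved only Theorem 3.1, which we do not claim is sharp. We also do not know whether the gain survives beyond $T_n$ steps. By Remark 4.4, the answer must depend on which stationary points the descent selects.

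## Appendix A. Proof of the Main Theorem

Section A.1 collects preliminary estimates. Sections A.2 and A.3 give deterministic bounds on the trajectory and on its response to one particle. Section A.4 contains the probabilistic argument.

Throughout, $\mathrm dx$ and convolution on $\mathbb T^d$ refer to $\mu$, and $|x|$ is the distance from $x$ to $0$. Constants in $\lesssim$ depend only on $d,s,\gamma$. We put
$$
L=\log n,\qquad \ell_t=(1+t)^{-1/\alpha},\qquad \ell=\ell_T,\qquad\langle x\rangle=|x|+\ell.
$$
Since $|\hat\mu_T(m)|\le1$ and $T\le T_n$, we may assume that $n$ is large.

### A.1 Preliminary Results

We use two published results.

**Matching** ([18]; [12, Theorem 1.1]). For $d\ge3$ and $A>0$ there is $C_A$ with the following property. Outside an event of probability $O(n^{-A})$, the empirical measure of $n$ independent uniform points in a fixed cube can be coupled with the uniform distribution so that coupled points are within $C_A(L/n)^{1/d}$ of each other.

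**Efron–Stein** [4, Theorem 3.1]. Let $F$ be a square-integrable function of independent variables, and let $F_i$ be any square-integrable function of all but the $i$th. Then $\mathrm{Var}(F)\le\sum_i\mathbb E|F-F_i|^2$.

Fix $A=2+2\alpha/d$ and $h=2C_A(L/n)^{1/d}$. Since $1/\ell\le2n^{1/d}/L^3$,
$$
\eta:=hL^2/\ell\lesssim L^{1/d-1}\to0 .
$$
For $t\le T$ we also have
$$
\sum_{\tau\le t}\frac1{1+\tau}\lesssim L,\qquad\sum_{\tau<t}\frac1{(t-\tau)(1+\tau)}\lesssim\frac L{1+t}. \tag{3}
$$

#### A.1.1 Nearly Uniform Measures

Call a positive measure *$\delta$-uniform* if it has mass $c\in[1-\delta,1]$ and admits a coupling with $c\mu$ supported on $\{|x-x'|\le\delta\}$. Convex combinations preserve this property. Moving every point by at most $\delta'$ gives a $(\delta+\delta')$-uniform measure.

Call $F>0$ *slowly varying* if $F(x')\lesssim F(x)$ whenever $|x-x'|\le\ell$. If $\sigma$ is $\delta$-uniform with $\delta\le\ell$, then the coupling and the mean value theorem give
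$$
\int F\,\mathrm d\sigma\lesssim\int F\,\mathrm dx,\qquad\Big|\int\phi\,\mathrm d(\sigma-\mu)\Big|\lesssim\delta\int F\,\mathrm dx\quad\text{if }|\phi|+|\nabla\phi|\le F. \tag{4}
$$
For $\lambda\in[\ell,1]$, the function $p_\lambda(x)=\lambda^{-d}(1+|x|/\lambda)^{-d-2}$ is slowly varying and has integral $\lesssim1$.

#### A.1.2 The Linearised Descent

Under Assumption 3, $P$ is the Fourier multiplier $1-a(m)$, where
$$a(\xi)=\gamma|\xi|^2(1+|\xi|^2)^{-s}\in[0,1/4].$$
Define the vector field $H_t=\gamma P^t\nabla K$ and the matrix field $G_t=\nabla H_t$. Both have mean zero. If $b$ is the gradient of a function on $\mathbb T^d$, comparing Fourier coefficients gives
$$
G_0*b=(P-I)b. \tag{5}
$$

**Lemma A.1** (Kernel bounds). *For $0\le j\le3$ and $0\le t\le T$,*
$$|\nabla^jH_t(x)|\lesssim(1+t)^{-1}\ell_t^{1-j}\,p_{\ell_t}(x).$$

*Proof.* Choose a smooth $\psi$ supported in $\{1/2\le|\xi|\le2\}$ with $\sum_{N}\psi(\xi/N)=1$ for $|\xi|\ge1$, where $N=1,2,4,\dots$. On $\{|\xi|\ge1/2\}$, the function $-\log(1-a(\xi))$ is comparable to $|\xi|^{-\alpha}$, and its derivatives of order $i$ are $O(|\xi|^{-\alpha-i})$.

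The symbol of $\nabla^jH_t$, multiplied by $\psi(\xi/N)$, therefore has derivatives of order $i\le d+2$ bounded by a constant times $N^{j-1-\alpha-i}e^{-ctN^{-\alpha}}$. By integration by parts and Poisson summation, the corresponding piece of $\nabla^jH_t(x)$ is
$$
\lesssim N^{d+j-1-\alpha}e^{-ctN^{-\alpha}}(1+N|x|)^{-d-2}\lesssim\frac{\ell_t^{1-j}p_{\ell_t}(x)}{1+t}\;u^{d+j-1-\alpha}\,e^{-cu^{-\alpha}}\max\{1,u^{-d-2}\},
$$
where $u=N\ell_t$. The factors involving $u$ have a bounded sum over $N$, because $\alpha>d+2$. $\square$

Let $J$ be a vector measure and $V$ a slowly varying weight. Define $[J]_V$ as the least constant such that
$$
\Big|\int\phi\,\mathrm dJ\Big|\le[J]_V\,(p_\lambda*V)(x)
$$
for all $x$, all $\lambda\in[\ell,1]$ and all $\phi\in C^1$ with $|\phi|+\ell|\nabla\phi|\le p_\lambda(x-\cdot)$. Lemma A.1 gives, for $t\le T$,
$$
|G_t*J|+\ell_t|\nabla G_t*J|\lesssim\frac{[J]_V}{1+t}\;p_{\ell_t}*V. \tag{6}
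$$

### A.2 Statement and Proof of Lemma A.2

For a positive measure $\mu_0$, not necessarily of mass one, define
$$
\Phi_0=\mathrm{id},\qquad\mu_t=(\Phi_t)_\#\mu_0,\qquad v_t=-H_0*\mu_t,\qquad\Phi_{t+1}=\Phi_t+v_t\circ\Phi_t .
$$
For an empirical measure this is (1), since $\nabla K$ has mean zero. We regard $\Phi_t-\mathrm{id}$ as a periodic $\mathbb R^d$-valued function.

**Lemma A.2** (Decay of the velocity). *If $\mu_0$ is $h$-uniform, then for $t\le T$,*
$$\|v_t\|_\infty+\ell\|\nabla v_t\|_\infty\lesssim\frac h{1+t}.$$
*Consequently, $\mu_t$ is $ChL$-uniform with $ChL\le\ell$, and $\Phi_t$ is a diffeomorphism with $|\Phi_t-\mathrm{id}|\le\ell$ and $\|\nabla\Phi_t-I\|_{\mathrm{op}}\le1/2$.*

*Proof.* Suppose the left-hand side is at most $Bh/(1+\tau)$ at all times $\tau<t$, where $B\ge1$ is a constant to be chosen. By (3), each such $\mu_\tau$ is $CBhL$-uniform, and $CBhL\le\ell$ for large $n$.

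The fundamental theorem of calculus and (5) give $v_{\tau+1}=Pv_\tau+G_0*J_\tau$, where
$$
\int\phi\,\mathrm dJ_\tau=\int\phi v_\tau\,\mathrm d(\mu_\tau-\mu)+\int_0^1\!\!\int\big(\phi(x+uv_\tau(x))-\phi(x)\big)v_\tau(x)\,\mathrm d\mu_\tau(x)\,\mathrm du.
$$
Applying (4) to both terms, with weight $V\equiv1$, yields
$$[J_\tau]_1\lesssim\frac{BhL}{\ell}\cdot\frac{Bh}{1+\tau}.$$
Iterating the recursion,
$$
v_t=-H_t*(\mu_0-\mu)+\sum_{\tau<t}G_{t-1-\tau}*J_\tau.
$$
We bound the first term by (4) and Lemma A.1, and the sum by (6) and (3). This gives
$$\|v_t\|_\infty+\ell\|\nabla v_t\|_\infty\le C_1(1+B^2\eta)\frac h{1+t},$$
with $C_1\ge1$ independent of $B$. Taking $B=2C_1$ closes the induction for large $n$.

The remaining claims follow from $\sum_t\|v_t\|_\infty\lesssim hL$ and $\sum_t\|\nabla v_t\|_\infty\lesssim\eta$. $\square$

### A.3 Statement and Proof of Lemma A.3

Let $\mu_0=\pi+\theta\delta_y$, where $\pi$ is a fixed positive measure. Since $K\in C^4$, both $v_t$ and $\Phi_t$ are $C^3$ jointly in $\theta$ and the space variable.

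**Lemma A.3** (Response to one particle). *If $\pi+\theta\delta_y$ is $h$-uniform, then for $t\le T$, $z\in\mathbb T^d$ and $j\in\{0,1\}$,*
$$
\big|\partial_\theta\big[(\nabla^jv_t)(\Phi_t(z))\big]\big|\lesssim\frac{\langle z-y\rangle^{1-d-j}}{1+t},\qquad|\partial_\theta\nabla^j\Phi_t(z)|\lesssim L\,\langle z-y\rangle^{1-d-j}.
$$

*Proof.* The second bound follows from the first by (3) and Lemma A.2, since $\Phi_t=\mathrm{id}+\sum_{\tau<t}v_\tau\circ\Phi_\tau$ and $\nabla\Phi_t$ is the product of the matrices $I+(\nabla v_\tau)\circ\Phi_\tau$. To prove the first, we work in the frame that moves with the observation point.

*Step 1: The equation in the moving frame.* Fix $z_0$, and write $z_t=\Phi_t(z_0)$, $y_t=\Phi_t(y)$ and $R=\langle z_0-y\rangle$. Define
$$
U_t(z)=\partial_\theta\Phi_t(z)-\partial_\theta\Phi_t(z_0),\qquad b_t=\partial_\theta v_t+(\nabla v_t)\,\partial_\theta\Phi_t(z_0),\qquad\tilde b_t=b_t-b_t(z_t).
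$$
The quantities to be estimated at $z=z_0$ are $b_t(z_t)$ and $\nabla b_t(z_t)$. Differentiating the definitions of $v_t$ and $\Phi_{t+1}$ gives
$$
b_t(x)=-H_0(x-y_t)+\int G_0(x-\Phi_t(z))\,U_t(z)\,\mathrm d\mu_0(z), \tag{7}
$$
$$
U_{t+1}-U_t=\tilde b_t\circ\Phi_t+\big((\nabla v_t)\circ\Phi_t\big)U_t,\qquad U_0=0. \tag{8}
$$
By (7), $b_t$ is a gradient. Since $G_0$ has mean zero, (5) gives $G_0*\tilde b_t=(P-I)b_t$. Subtracting (7) at consecutive times and using (8), we obtain $b_{t+1}=Pb_t+G_0*E_t$, where
$$
\begin{aligned}
\int\phi\,\mathrm dE_t={}&\int\phi\,\tilde b_t\,\mathrm d(\mu_t-\mu)+\int\big((\phi\nabla v_t)\circ\Phi_t\big)U_t\,\mathrm d\mu_0\\
&+\int(\phi\circ\Phi_{t+1}-\phi\circ\Phi_t)\,U_{t+1}\,\mathrm d\mu_0+v_t(y_t)\int_0^1\phi\big(y_t+uv_t(y_t)\big)\,\mathrm du.
\end{aligned}\tag{9}
$$
Therefore
$$
b_t=-H_t(\cdot-y)+\sum_{\tau<t}G_{t-1-\tau}*E_\tau. \tag{10}
$$

*Step 2: A weighted seminorm.* Define slowly varying weights
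$$
q(x)=R^{1-d}+\langle x-y\rangle^{1-d},\qquad V_\lambda(x)=\min\Big\{1,\frac{|x-z_0|+\lambda}R\Big\}\,q(x),\qquad V=V_\ell,
$$
for $\lambda\in[\ell,1]$, and put
$$
\|b\|_V=\sup_x\frac{|b(x)-b(z_0)|+\ell|\nabla b(x)|}{V(x)}.
$$
Note that $V_\lambda(z_0)\le2V_\lambda(x)$ for all $x$, that $V(z_0)=2\ell R^{-d}$, and that $V(y)\ge\ell^{1-d}$. We claim that, for $t\le T$,
$$
\|H_t(\cdot-y)\|_V\lesssim\frac1{1+t},\qquad\|G_t*J\|_V\lesssim\frac{[J]_V}{1+t}. \tag{11}
$$

For the first bound, Lemma A.1 shows that $b=(1+t)H_t(\cdot-y)$ satisfies $|\nabla^jb(x)|\lesssim\langle x-y\rangle^{1-d-j}$ for $j=0,1$. If $|x-z_0|\le R/2$, then $|\nabla b|\lesssim R^{-d}$ on the segment from $z_0$ to $x$, so the numerator in $\|b\|_V$ is $\lesssim\langle x-z_0\rangle R^{-d}\lesssim V(x)$. Otherwise the numerator is $\lesssim q(x)\le2V(x)$.

For the second bound, we first show that $p_\lambda*V\lesssim V_\lambda$. Since
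$$\langle x'-z_0\rangle\le(|x-z_0|+\lambda)(1+|x-x'|/\lambda),$$
it suffices to prove
$$
\int\lambda^{-d}(1+|x-x'|/\lambda)^{-d-1}\langle x'-y\rangle^{1-d}\,\mathrm dx'\lesssim\varrho^{1-d},\qquad\varrho=\langle x-y\rangle.
$$
The region $\langle x'-y\rangle\ge\varrho/2$ contributes $\lesssim\varrho^{1-d}$. On its complement $|x-x'|\ge\varrho/2$, so the convolution kernel is $\lesssim\varrho^{-d}$, while $\langle x'-y\rangle^{1-d}$ has integral $\lesssim\varrho$ there.

Now normalise $[J]_V=1$, and put $b=(1+t)G_t*J$ and $\lambda=\ell_t$. By (6), $|b|+\lambda|\nabla b|\lesssim V_\lambda$. Hence $\ell|\nabla b|\lesssim(\ell/\lambda)V_\lambda\le V$. For the oscillation there are two cases.

- If $|x-z_0|\ge\min\{\lambda,R/2\}$, then $|b(x)|+|b(z_0)|\lesssim V_\lambda(x)\le2V(x)$.
- Otherwise $|\nabla b|\lesssim R^{-d}$ on the segment from $z_0$ to $x$, so $|b(x)-b(z_0)|\lesssim|x-z_0|R^{-d}\le V(x)$.

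This proves (11).

*Step 3: Induction.* Suppose that $\|b_\tau\|_V\le B/(1+\tau)$ for $\tau<t$, where $B\ge1$. Since $|z_\tau-z_0|\le\ell$,
$$
|\tilde b_\tau|+\ell|\nabla\tilde b_\tau|\lesssim\frac{B}{1+\tau}\,V. \tag{12}
$$
Then (8), (3) and $\sum_\tau\|\nabla v_\tau\|_\infty\lesssim1$ give $|U_\tau|\lesssim BL\,V$ for $\tau\le t$.

Let $\tau<t$ and $|\phi|+\ell|\nabla\phi|\le p_\lambda(x-\cdot)$. By (4) and Lemma A.2, each of the first three terms of (9) at time $\tau$ is
$$\lesssim\frac{hL}\ell\cdot\frac B{1+\tau}\,(p_\lambda*V)(x).$$
The fourth term is $\lesssim h(1+\tau)^{-1}p_\lambda(x-y)$. It obeys the same bound, because integrating over the ball of radius $\ell$ about $y$ gives
$$(p_\lambda*V)(x)\gtrsim\ell^dV(y)\,p_\lambda(x-y)\ge\ell\,p_\lambda(x-y).$$
Thus $[E_\tau]_V\lesssim BhL/(\ell(1+\tau))$. Inserting this into (10) and using (11) and (3) yields
$$\|b_t\|_V\le\frac{C_2(1+B\eta)}{1+t},$$
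with $C_2\ge1$ independent of $B$. Taking $B=2C_2$ closes the induction for large $n$, so (12) holds at all times up to $T$.

*Step 4: Conclusion.* Evaluating (12) at $z_t$ gives
$$(1+t)|\nabla b_t(z_t)|\lesssim V(z_0)/\ell=2R^{-d}.$$
Since $b_t$ has mean zero,
$$(1+t)|b_t(z_t)|\le(1+t)\int|\tilde b_t|\,\mathrm dx\lesssim\int q\,\mathrm dx\lesssim R^{1-d}.\qquad\square$$

### A.4 Proof of Theorem 4.2

Put $y=x_1^0$ and $\pi=n^{-1}\sum_{i\ge2}\delta_{x_i^0}$. The descent (1) corresponds to $\theta=1/n$ in Section A.3. We mark objects corresponding to $\theta=0$ with a prime. They are independent of $y$.

Let $\Xi=(1+T)\,\mathrm{div}\,v_T$. We treat two choices of a measure $\sigma$ at once, namely $\sigma=\mu_T$ and $\sigma=\Xi\,\mathrm dx$. For the second,
$$
\hat\sigma(m)=(1+T)\,a(m)\,\hat\mu_T(m). \tag{13}
$$
Define $D(m)=\|\hat\sigma(m)-\hat\sigma'(m)\|_2$, which is at most $2(1+T)$. For $m\ne0$, translation invariance gives $\mathbb E\hat\sigma(m)=0$. The Efron–Stein inequality and symmetry in the particles then give
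$$
\|\hat\sigma(m)\|_2\le\sqrt n\,D(m),\qquad\|\hat\sigma'(m)\|_2\le2\sqrt n\,D(m). \tag{14}
$$

*Step 1: Insertion acts as a transport.* Let $\Omega$ be the event that both $\pi$ and $\pi+n^{-1}\delta_y$ are $h$-uniform. By the matching theorem and our choice of $A$, its complement contributes $\lesssim1/n$ to $D(m)$. On $\Omega$, convexity shows that Lemmas A.2 and A.3 apply for every $\theta\in[0,1/n]$.

On this event, write $\Psi=\Phi_T\circ(\Phi_T')^{-1}=\mathrm{id}+Y$ and $\omega(x)=\langle x-y\rangle^{-d}$. Integrating Lemma A.3 over $\theta$ gives
$$
|Y|+|\nabla Y|\lesssim\frac Ln\,\omega\lesssim1,\qquad|\Xi\circ\Psi-\Xi'|\lesssim\frac\omega n.
$$
Lemma A.2 gives $|\Xi|,|\Xi'|\lesssim1$. Together with (4), this shows that every translate of $\omega$ has integral $\lesssim L$ against both $\mathrm dx$ and $|\sigma'|$.

It follows that $\sigma-\Psi_\#\sigma'$ has total variation $\lesssim L^2/n$. For $\sigma=\mu_T$ this difference is a single atom of mass $1/n$. For the second choice its total variation is
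$$\int\big|(\Xi\circ\Psi)\det\nabla\Psi-\Xi'\big|\,\mathrm dx\lesssim\frac Ln\int\omega\,\mathrm dx.$$
With $Z=e^{-im\cdot Y}-1$, we therefore have on $\Omega$
$$
\hat\sigma(m)-\hat\sigma'(m)=\int Z(x)e^{-im\cdot x}\,\mathrm d\sigma'(x)+O\Big(\frac{L^2}n\Big),\qquad|Z|+|\nabla Z|\lesssim\frac{|m|L}n\,\omega. \tag{15}
$$
In particular, for $m\ne0$,
$$
D(m)\lesssim\frac{|m|L^2}{n}. \tag{16}
$$

*Step 2: A self-bounding inequality.* Let $1/2\le N\le|m|/2$. Fix a Schwartz function $\chi$ on $\mathbb R^d$ with integral one, whose Fourier transform $\hat\chi$ is supported in the open unit ball. Put
$$Z_N(x)=\int_{\mathbb R^d}\chi(u)\,Z(x-u/N)\,\mathrm du.$$
Integrating $\nabla Z$ along segments and using the bound on translates of $\omega$ gives
$$
\int|Z-Z_N|\,\mathrm d|\sigma'|\lesssim\frac{|m|L^2}{nN}. \tag{17}
$$
To treat $Z_N$, define the trigonometric polynomial
$$
\zeta(x)=\sum_{j\in\mathbb Z^d,\ |j|<N}\frac{\hat\chi(j/N)\,\hat\sigma'(m-j)}{1+|j|^2}\,e^{-ij\cdot x}.
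$$
Expanding $Z_N$ in its Fourier series and integrating by parts, we obtain on $\Omega$
$$
\Big|\int Z_Ne^{-im\cdot x}\,\mathrm d\sigma'\Big|=\Big|\int Z\,(1-\Delta)\zeta\,\mathrm dx\Big|\lesssim\frac{|m|L}n\int\frac{|\zeta(x)|+|\nabla\zeta(x)|}{\langle x-y\rangle^{d}}\,\mathrm dx. \tag{18}
$$
The last integral is defined on the whole probability space, and $y$ is uniform and independent of $\zeta$. By Young's convolution inequality in $y$ and Parseval's identity, its second moment is
$$
\lesssim L^2\sum_{|j|<N}\frac{\|\hat\sigma'(m-j)\|_2^2}{1+|j|^2}\lesssim L^2N^{d-2}\,n\max_{|j|<N}D(m-j)^2.
$$
Here we used $d\ge3$ and (14), which applies because $m-j\ne0$. Combining this with (15), (17) and (18),
$$
D(m)\lesssim\frac{L^2}n\cdot\frac{|m|}N+\frac{L^2\,|m|\,N^{d/2-1}}{\sqrt n}\max_{|j|<N}D(m-j). \tag{19}
$$

*Step 3: Absorption.* Let
$$g(m)=\max\{1,\ell|m|\}^{r_0},\qquad Q=\sup_{m\ne0}\frac{D(m)}{g(m)}<\infty,$$
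and choose $N=|m|/(2g(m))$.

If $N<1/2$, then $|m|<g(m)$, and (16) gives $D(m)/g(m)\lesssim L^2/n$.

Otherwise (19) applies. Since $r_0(d/2-1)=d/2$,
$$
|m|\,N^{d/2-1}\le|m|^{d/2}\max\{1,\ell|m|\}^{-d/2}\le\ell^{-d/2}\lesssim\sqrt n\,L^{-3d/2}.
$$
Moreover, $g(m-j)\lesssim g(m)$ for $|j|<N$.

The two cases together give
$$
Q\lesssim\frac{L^2}n+L^{2-3d/2}\,Q.
$$
The last coefficient tends to zero, so $Q\lesssim L^2/n$ for large $n$. By (14),
$$\|\hat\sigma(m)\|_2\lesssim\frac{L^2\,g(m)}{\sqrt n}$$
for both choices of $\sigma$.

For $\ell|m|\ge1$, the choice $\sigma=\mu_T$ gives the bound in the theorem. For $\ell|m|\le1$, we use the second choice together with (13) and $(1+T)a(m)\gtrsim(\ell|m|)^{-\alpha}$. $\square$
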